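\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{remark}[theorem]{\bf Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\gs}{\gamma_{\mathrm{sym}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dset}{dset}
\DeclareMathOperator{\ecc}{ecc}

\begin{document}

\title{\bf The Dimension of Strong Structural Controllability under Laplacian Dynamics: An Exact Formula for One Leader and Inapproximability for Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the dimension $\gamma$ of the strong structurally controllable subspace of a leader-follower network with Laplacian dynamics, that is, the least rank of the controllability matrix over all positive edge weights. Lower bounds on $\gamma$ based on distances and on zero forcing are widely used, and we ask how close they are to the truth. With one leader, we show that the distance-based bound equals $\gamma$ on every directed or undirected graph. It also equals $\gamma$, with high probability, on Erd\H{o}s--R\'enyi graphs with a fixed edge probability and a fixed number of leaders. On the other hand, two leaders suffice to make $\gamma$ inapproximable. For every $\epsilon\in(0,1)$, it is NP-hard to distinguish $\gamma=5$ from $\gamma\ge n-n^{\epsilon}$ on directed graphs with $n$ nodes, and from $\gamma\ge n^{1-\epsilon}$ on undirected graphs. Hence, unless $\mathrm{NP}=\mathrm{coNP}$, every lower bound with efficiently checkable certificates is at most $5$ on some almost completely controllable directed networks. Complete controllability itself remains easy with two leaders: we show that it holds for all positive weights exactly when the leaders form a zero forcing set.
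\end{abstract}

\section{Introduction}

In a diffusively coupled network, each agent moves toward its neighbors at rates given by positive edge weights, and external inputs act on a few agents called leaders. The interaction graph is often known when the weights are not. It is then natural to ask how much of the state space can be reached whatever the weights are. The answer is the dimension $\gamma$ of the \emph{strong structurally controllable subspace} (SSCS), a quantitative version of strong structural controllability \cite{MY}. Graph theoretic tools for network controllability include \emph{equitable partitions} \cite{RJME,ZCC}, \emph{constrained matchings} \cite{CM}, \emph{distances} \cite{ZCC,YAE}, and \emph{zero forcing} \cite{MZC,MCT,TD}. Yaz{\i}c{\i}o\u{g}lu, Shabbir, Abbas and Koutsoukos \cite{YSAK} compared the lower bounds on $\gamma$ given by the last two, and merged them into a bound that dominates both. Such bounds stand in for $\gamma$ in leader selection \cite{YAE,SAYK} and edge augmentation \cite{ASYK}, and a recent survey \cite{survey} names unified, tighter certificates as a research direction. These works compare the bounds mainly with one another. Their relation to $\gamma$ itself has, to our knowledge, remained open outside special cases.

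In this paper, we show that this relation changes abruptly between one leader and two. With one leader, the distance-based bound is exact on every graph, so $\gamma$ is found by a breadth-first search (Theorem~\ref{thm:one}). Equality was previously known for particular structures, such as distance-regular graphs \cite{ZCC} and graphs whose leader is adjacent to all followers \cite{QJLL}. For any fixed number of leaders, the bound is also exact on almost all undirected graphs (Theorem~\ref{thm:random}). In the worst case, however, it is NP-hard to decide whether a directed network with two leaders has $\gamma=5$ or $\gamma\ge n-n^\epsilon$. For undirected networks, the same holds with $n^{1-\epsilon}$ in place of $n-n^\epsilon$ (Theorem~\ref{thm:hard}). Unless $\mathrm{NP}=\mathrm{coNP}$, no efficiently checkable certificates can therefore determine $\gamma$ even roughly (Corollary~\ref{cor:cert}). Unlike the hardness results in \cite{Ol,TD}, which concern the choice of leaders, ours concerns the evaluation of one given pair. Finally, the gap cannot be widened to $\gamma=n$ unless $\mathrm{P}=\mathrm{NP}$, because zero forcing decides that case for two leaders (Theorem~\ref{thm:zf}).

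Section~\ref{sec:pre} sets up the model and recalls the known bounds. Section~\ref{sec:exact} proves the exactness results, and Section~\ref{sec:hard} proves the hardness result. Section~\ref{sec:ex} gives some examples, and Section~\ref{sec:conc} closes with open questions.

\section{Preliminaries}\label{sec:pre}

\subsection{Graphs and System Model}

Let $G=(V,E)$ be a simple directed graph with $n$ nodes. An edge $(u,v)$ means that $u$ is influenced by $v$, and we then call $u$ an \emph{in-neighbor} of $v$. The distance $d(u,v)$ is the length of a shortest directed path from $u$ to $v$, or $\infty$ if there is none. We call $G$ \emph{undirected} if $E$ is symmetric.

Each edge has a weight $w_{uv}>0$, and we put $w_{uv}=0$ on non-edges. Let $\Delta_u=\sum_v w_{uv}$. The Laplacian $L_w$ acts by
\[
[L_wx]_u=\sum_{v}w_{uv}(x_u-x_v).
\]
Given leaders $V_\ell=\{\ell_1,\dots,\ell_m\}$, the dynamics are $\dot x=-L_wx+Bu$, where the columns of $B$ are the unit vectors $e_{\ell_1},\dots,e_{\ell_m}$. The nodes in $F=V\setminus V_\ell$ are the \emph{followers}. We identify a vector on a subset of $V$ with its extension by zero.

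\subsection{Strong Structural Controllability}

The controllability matrix is
\[
\Gamma(L_w,V_\ell)=[\,B\;\;(-L_w)B\;\cdots\;(-L_w)^{n-1}B\,],
\]
and the dimension of the SSCS is
\[
\gamma(G,V_\ell)=\min_{w}\rank\Gamma(L_w,V_\ell).
\]
For undirected graphs, one may also restrict the minimum to symmetric weights, $w_{uv}=w_{vu}$. We denote the result by $\gs(G,V_\ell)$, so that $\gamma\le\gs$. Our results for undirected graphs cover both conventions. We omit the arguments $(G,V_\ell)$ when they are clear.

\subsection{Known Lower Bounds}

The \emph{distance-to-leaders} (DL) vector of $v$ is $(d(v,\ell_1),\dots,d(v,\ell_m))$. A sequence of DL vectors is \emph{pseudo-monotonically increasing} (PMI) if each term has a finite coordinate that is strictly smaller than the same coordinate of every later term. Let $\delta(G,V_\ell)$ be the greatest length of a PMI sequence.

In \emph{zero forcing}, the leaders start black and the followers white. A black node with exactly one white in-neighbor turns that neighbor black. The final black set is $\dset(G,V_\ell)$, and its size is $\zeta(G,V_\ell)$. The leaders form a \emph{zero forcing set} if $\zeta=n$. The \emph{combined bound} of \cite{YSAK} is $\delta_c=\delta(G,\dset(G,V_\ell))$.

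\begin{theorem}[\cite{YAE,MCT,YSAK}]\label{thm:known}
Every network satisfies $\max\{\delta,\zeta\}\le\delta_c\le\gamma$.
\end{theorem}

\subsection{Reduction to the Followers}

Let $M$ be the principal submatrix of $L_w$ indexed by $F$. For each leader $\ell$, define $g_\ell\in\R^F$ by $[g_\ell]_v=w_{v\ell}$. Since the rows of $L_w$ sum to zero, the all-ones vector $\one\in\R^F$ satisfies
\begin{equation}\label{eq:rowsum}
M\one=\sum_{\ell\in V_\ell}g_\ell .
\end{equation}
We will use the following standard fact throughout.

\begin{lemma}\label{lem:red}
Let $\K$ be the smallest $M$-invariant subspace containing every $g_\ell$. Then $\rank\Gamma(L_w,V_\ell)=m+\dim\K$.
\end{lemma}
\begin{proof}
The range of $\Gamma$ is the smallest $L_w$-invariant subspace containing $\R^{V_\ell}$. A subspace containing $\R^{V_\ell}$ has the form $\R^{V_\ell}\oplus\mathcal W$ with $\mathcal W\subseteq\R^F$. It is $L_w$-invariant exactly when $\mathcal W$ is $M$-invariant and contains every $g_\ell$.
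\end{proof}

\section{Exactness of the Bounds}\label{sec:exact}

In this section, we construct weights that make the controllable subspace as small as the known bounds allow.

\subsection{Networks with a Single Leader}

Let $\ell$ be the only leader. Let $R$ be the set of followers at finite distance to $\ell$, and let $\ecc(\ell)$ be the largest such distance, or $0$ if $R$ is empty. Then $\delta=\ecc(\ell)+1$. Our first result determines all the ranks that can occur.

\begin{theorem}\label{thm:one}
For any graph $G$ with a single leader $\ell$, the values of $\rank\Gamma(L_w,\{\ell\})$ over all positive weights are exactly the integers from $\ecc(\ell)+1$ to $|R|+1$. If $G$ is undirected, each value is attained by symmetric weights. In particular,
\[
\gamma(G,\{\ell\})=\delta(G,\{\ell\})=\ecc(\ell)+1,
\]
and $\gs$ has the same value when $G$ is undirected.
\end{theorem}

The idea is to let the layers of a shortest-path tree evolve on widely separated time scales. In the limit, each layer is an eigenvector. One weight per follower then suffices to correct for all the other couplings exactly. The implicit function theorem is used in a similar spirit in inverse eigenvalue problems for graphs \cite{MS}.

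\begin{proof}
The rank is at least $\ecc(\ell)+1$ by Theorem~\ref{thm:known}. No edge enters $R\cup\{\ell\}$ from outside, so $\R^{R\cup\{\ell\}}$ is $L_w$-invariant and the rank is at most $|R|+1$. This settles the case $R=\emptyset$. Otherwise, fix $k$ with $\ecc(\ell)\le k\le|R|$. We construct weights with $\dim\K=k$.

\emph{Step 1: the weights.} For each $v\in R$, choose a \emph{parent} $\hat v$ with $(v,\hat v)\in E$ and $d(\hat v,\ell)=d(v,\ell)-1$. Split the distance classes of $R$ into $k$ nonempty groups in total, and number the groups $1,\dots,k$ in order of nondecreasing distance. Let $r(v)$ be the number of the group of $v$, and put $r(\ell)=0$. Then $r(\hat v)<r(v)$ for all $v\in R$.

Take parameters $\varepsilon$ and $\alpha\in\R^R$. Give the edge $(v,\hat v)$, and its reverse if present, the weight $\varepsilon^{r(v)}\alpha_v$. Give every other edge the weight $\varepsilon^{k+1}$. These weights are symmetric if $G$ is undirected. Apart from $(v,\hat v)$, every edge leaving $v\in R$ has a weight divisible by $\varepsilon^{r(v)+1}$. Hence, for $x\in\R^V$ and $v\in R$,
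\begin{equation}\label{eq:scale}
[L_wx]_v=\varepsilon^{r(v)}\big(\alpha_v(x_v-x_{\hat v})+\varepsilon\,Q_v(\varepsilon,\alpha,x)\big),
\end{equation}
where $Q_v$ is a polynomial.

\emph{Step 2: the equations.} We seek $\alpha$ and $x^1,\dots,x^k\in\R^R$ such that, with $y=e_\ell+\sum_jx^j$,
\begin{align}
[L_wx^j]_v-\varepsilon^jx^j_v&=0 &&(v\in R,\ 1\le j\le k),\label{eq:eig}\\
[L_wy]_v&=0&&(v\in R).\label{eq:sum}
\end{align}
There are $(k+1)|R|$ equations and as many unknowns. Divide \eqref{eq:eig} by $\varepsilon^{\min\{j,r(v)\}}$ and \eqref{eq:sum} by $\varepsilon^{r(v)}$. By \eqref{eq:scale}, the resulting system is polynomial in $\varepsilon$ and the unknowns. At $\varepsilon=0$, it reads
\begin{align*}
-x^j_v&=0&&(j<r(v)),\\
\alpha_v(x^j_v-x^j_{\hat v})-x^j_v&=0&&(j=r(v)),\\
\alpha_v(x^j_v-x^j_{\hat v})&=0&&(j>r(v)),\\
\alpha_v(y_v-y_{\hat v})&=0.
\end{align*}
This is solved by taking $\alpha_v=1$ for all $v$, and $x^j$ equal to the indicator vector of group $j$.

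\emph{Step 3: the Jacobian is nonsingular.} Let $(\tau,\xi^1,\dots,\xi^k)$ be a variation of $(\alpha,x^1,\dots,x^k)$ in the kernel of the Jacobian at this solution. Put $\eta=\sum_j\xi^j$, and recall that $\xi^j_\ell=0$. Linearizing the four equations gives
\begin{align*}
\xi^j_v&=0&&(j<r(v)),\\
\tau_v&=\xi^j_{\hat v}&&(j=r(v)),\\
\xi^j_v&=\xi^j_{\hat v}&&(j>r(v)),\\
\eta_v&=\eta_{\hat v}.
\end{align*}
Follow the parents from $v$ to $\ell$, along which $r$ decreases. The third equation gives $\xi^j_v=0$ for $j>r(v)$, and the fourth gives $\eta_v=0$. Together with the first equation, these force $\xi^{r(v)}_v=0$ as well. Thus every $\xi^j$ vanishes, and then $\tau=0$ by the second equation.

\emph{Step 4: the rank.} By the implicit function theorem, the system has a nearby solution for every sufficiently small $\varepsilon\in(0,1)$. In this solution, every $\alpha_v$ is positive and every $x^j$ is nonzero. Equations \eqref{eq:eig} and \eqref{eq:sum} hold trivially at the followers outside $R$. They therefore say that
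\[
Mx^j=\varepsilon^jx^j,\qquad g_\ell=M\sum_{j=1}^kx^j=\sum_{j=1}^k\varepsilon^jx^j .
\]
So $g_\ell$ is a sum of $k$ nonzero eigenvectors of $M$ with distinct eigenvalues, which gives $\dim\K=k$. By Lemma~\ref{lem:red}, the rank is $k+1$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:one} turns single-leader design problems for $\gamma$ into problems about distances. In a strongly connected graph, the best leader is any node of maximum eccentricity, and adding edges preserves $\gamma$ exactly when it preserves $\ecc(\ell)$. Note that the proof uses weights of very different sizes. It makes no claim about weights confined to a prescribed interval.
\end{remark}

\subsection{Dense Random Networks}

We next consider several leaders in the undirected Erd\H{o}s--R\'enyi graph $G(n,p)$. Under unweighted adjacency dynamics, dense random graphs are typically controllable from a single node \cite{OT}. The worst case over Laplacian weights is very different.

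\begin{theorem}\label{thm:random}
Fix $m\ge1$ and $p\in(0,1)$. With probability tending to $1$ as $n\to\infty$, every set of $m$ leaders in $G(n,p)$ satisfies $\zeta=m$ and
\[
\delta=\delta_c=\gamma=\gs=2m+1 .
\]
\end{theorem}

We need a classical fact on nonnegative matrices with prescribed line sums (see \cite{Br}), whose short proof we include.

\begin{lemma}\label{lem:hall}
Consider a bipartite graph with nonempty sides $A$ and $A'$. Suppose that $|X|/|A|+|X'|/|A'|<1$ whenever $X\subseteq A$ and $X'\subseteq A'$ are nonempty and no edge joins them. Then there are positive edge weights that sum to $|A'|$ at each node of $A$ and to $|A|$ at each node of $A'$.
\end{lemma}
\begin{proof}
Place a small weight $\eta>0$ on every edge. The remaining demands are positive and have the same total $T$ on both sides. By the max-flow min-cut theorem, nonnegative weights can meet them if every pair $X,X'$ with no joining edge has total demand at most $T$. This is clear if $X$ or $X'$ is empty. Otherwise it holds strictly at $\eta=0$, and hence also for small $\eta$.
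\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:random}:}
The \emph{type} of a follower is the vector $\sigma\in\{0,1\}^m$ that records which leaders it is adjacent to. Let $F_\sigma$ be the set of followers of type $\sigma$, let $n_\sigma=|F_\sigma|$, and let $|\sigma|=\sum_j\sigma_j$. Put $c_0=\frac12p\min\{p,1-p\}^m$. With probability tending to $1$, the following hold:
\begin{enumerate}
\item[(i)] for every set of $m$ leaders, each follower has at least $c_0n$ neighbors in each $F_\sigma$;
\item[(ii)] any two disjoint sets of at least $c_0^2n$ nodes each are joined by an edge.
\end{enumerate}
Indeed, each count in (i) is binomial with mean at least $2c_0(n-m-1)$. It is too small with probability $e^{-\Omega(n)}$, and there are only $O(n^{m+1})$ counts. Property (ii) fails with probability at most $4^n(1-p)^{c_0^4n^2}$. Assume (i) and (ii) with $n$ large, and fix the leaders.

Each leader has at least two follower neighbors, so $\zeta=m$. By (i), a follower of type $\sigma$ is at distance $2-\sigma_j$ from $\ell_j$. List the leaders, followed by one follower of each of the types $e_1,\dots,e_m,0$. Their DL vectors form a PMI sequence, so $\delta\ge2m+1$. It remains to show that $\gs\le2m+1$.

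For $\sigma\ne\tau$, Lemma~\ref{lem:hall} applies to the edges between $F_\sigma$ and $F_\tau$. To see this, let $X\subseteq F_\sigma$ and $X'\subseteq F_\tau$ be nonempty with no joining edge. By (ii), we may assume that $|X|<c_0^2n$. Then (i) gives $|X|/n_\sigma<c_0$ and $|X'|/n_\tau\le1-c_0$.

Multiply the weights given by the lemma by a factor $\omega_{\sigma\tau}=\omega_{\tau\sigma}>0$, to be chosen below. Give all remaining edges weight $1$. If $\phi\in\R^F$ depends only on the type, then so does $M\phi$, and
\begin{equation}\label{eq:type}
(M\phi)(\sigma)=|\sigma|\phi(\sigma)+\sum_\tau n_\tau\omega_{\sigma\tau}\big(\phi(\sigma)-\phi(\tau)\big).
\end{equation}
The affine functions of $\sigma$ form a space of dimension $m+1$ that contains each $g_{\ell_j}=\sigma_j$. By Lemma~\ref{lem:red}, it suffices to make this space invariant.

Use the inner product with weights $n_\sigma$. Let $\rho(\sigma)\in\R^m$ be the vector function $|\sigma|\sigma$ minus its coordinatewise orthogonal projection onto the affine functions. Then
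\[
\textstyle\sum_\tau n_\tau\rho(\tau)=0,\qquad\sum_\tau n_\tau\tau\rho(\tau)^T=0 .
\]
Let $\bar\sigma$ be the mean type of the followers. The matrix $C=\sum_\tau n_\tau(\tau-\bar\sigma)(\tau-\bar\sigma)^T$ is invertible because every $n_\tau$ is positive. The function $h(\tau)=C^{-1}(\tau-\bar\sigma)$ satisfies
\[
\textstyle\sum_\tau n_\tau h(\tau)=0,\qquad\sum_\tau n_\tau\tau h(\tau)^T=I .
\]
Now choose
\[
\omega_{\sigma\tau}=\omega_0+\rho(\sigma)^Th(\tau)+\rho(\tau)^Th(\sigma),
\]
with $\omega_0$ large enough to make every factor positive. The four identities above give
\[
\sum_\tau n_\tau\omega_{\sigma\tau}(\sigma-\tau)=\omega_0|F|(\sigma-\bar\sigma)-\rho(\sigma).
\]
By \eqref{eq:type}, $M$ maps the function $\sigma_j$ to the $j$th coordinate of $|\sigma|\sigma-\rho(\sigma)+\omega_0|F|(\sigma-\bar\sigma)$, which is affine. It maps the constant $1$ to $|\sigma|$, which is also affine. \hfill$\blacksquare$

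\subsection{Complete Controllability with Two Leaders}

Zero forcing characterizes strong structural controllability when the diagonal entries and the signs of the weights are free \cite{MZC}. For a restricted class of matrices it is in general only sufficient, and sign information can improve on it \cite{MHM}. Our next result shows that, for Laplacians, no improvement is possible with two leaders.

\begin{theorem}\label{thm:zf}
If $m\le2$, then $\gamma=n$ if and only if the leaders form a zero forcing set. For undirected graphs, the same holds for $\gs$.
\end{theorem}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:known}. For necessity, let $D=\dset(G,V_\ell)$ and suppose that $U=V\setminus D$ is nonempty. Call a black node \emph{active} if it has a white in-neighbor. A forcing step deactivates the forcing node and activates at most the newly black node. So at the end there are at most two active nodes, and each has at least two in-neighbors in $U$. If there is none, then $\R^D$ is $L_w$-invariant for all weights, and we are done.

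Otherwise, select a pair of white in-neighbors for each active node. A graph with at most two edges is bipartite, so there are signs $\sigma_u\in\{\pm1\}$, $u\in U$, that differ on each selected pair. For the edges $(u,v)$ from $U$ to $D$, we can therefore choose nonzero numbers $\phi_{uv}$ of sign $\sigma_u$ such that $\sum_u\phi_{uv}=0$ for every $v\in D$. Define $\phi\in\R^U$ by $\phi_u=\sum_v\phi_{uv}$. Let $L'$ be the unit-weight Laplacian of the subgraph induced by $U$, and put
\[
x^T=\phi^T(I-\varepsilon L')^{-1}.
\]
For small $\varepsilon>0$, the entry $x_u$ is nonzero with sign $\sigma_u$ whenever $u$ has an edge to $D$.

Give each edge $(u,v)$ from $U$ to $D$, and its reverse if present, the positive weight $\phi_{uv}/x_u$. Give the edges inside $U$ weight $\varepsilon$, and all other edges weight $1$. These weights are symmetric if $G$ is undirected. For $v\in D$ and $u\in U$,
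\begin{align*}
[x^TL_w]_v&=-\textstyle\sum_{u'}\phi_{u'v}=0,\\
[x^TL_w]_u&=\phi_u+\varepsilon[x^TL']_u=x_u .
\end{align*}
Thus $x\ne0$ is a left eigenvector of $L_w$ that vanishes on the leaders, and so $x^T\Gamma=0$.
\end{proof}

\section{Hardness with Two Leaders}\label{sec:hard}

The results so far might suggest that a refinement of the known bounds gives $\gamma$ in general. We now show that this fails for two leaders, even approximately, under standard complexity assumptions.

\begin{theorem}\label{thm:hard}
Fix $\epsilon\in(0,1)$. For networks with $n$ nodes and two leaders, it is NP-hard to distinguish
\begin{enumerate}
\item[(a)] $\gamma=5$ from $\gamma\ge n-n^\epsilon$, on directed acyclic graphs;
\item[(b)] $\gamma=\gs=5$ from $\gs\ge\gamma\ge n^{1-\epsilon}$, on undirected graphs of diameter at most three.
\end{enumerate}
Both statements hold even for networks with $\zeta=2$ and $\delta=\delta_c=5$.
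\end{theorem}

We reduce from 3-SAT \cite{Ka}. The weights from the literals to the two leaders encode a truth assignment. Encoding satisfiability by signs in a linear dependence goes back to \cite{KLM}. Here the dependence must be produced by only two inputs, and any failure of it must be amplified into a large controllable subspace. The amplifier is a long path whose nodes are all attached to a hub. It adds only one dimension if its other inputs, taken together, move in proportion to the hub. Otherwise it adds about as many dimensions as it has nodes.

\subsection{The Construction}

Let $\Phi$ be a 3-CNF formula with $\nu\ge1$ variables. Let $Y$ consist of its $2\nu$ literals and two further elements $t$ and $f$. Define the \emph{tests} $S_1,\dots,S_K\subseteq Y$ to be the sets $\{y,\bar y,t\}$, one for each variable $y$, and the sets $C\cup\{f\}$, one for each clause $C$. Each test has at most four elements. A vector $q\in\R^Y$ \emph{splits} a test if it takes both a positive and a negative value on it.

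\begin{lemma}\label{lem:sat}
If $\Phi$ is satisfiable, then all tests are split by some $q$ with $q_t=1$, $q_f=-1$, and $q_y=-q_{\bar y}=\pm\frac12$ on the literals. If $\Phi$ is unsatisfiable and $q_t>0>q_f$, then some test $S_j$ has $\sum_{y\in S_j}\theta_yq_y\ne0$ for all positive coefficients $\theta_y$.
\end{lemma}
\begin{proof}
For the first claim, put $q_y=\frac12$ on the true literals of a satisfying assignment and $q_y=-\frac12$ on the others. For the second, suppose that $q$ splits every test. Then each variable has a literal with $q_y<0$, and each clause has a literal with $q_y>0$. Making the positive literals true is consistent and satisfies $\Phi$, a contradiction. So some test is not split. It contains $t$ or $f$, where $q$ is nonzero, and the claim follows.
\end{proof}

Both networks contain a \emph{core} consisting of the leaders $a$ and $b$, a \emph{hub} $c$, and the nodes in $Y$. The hub and the literals have edges to both leaders. Node $t$ has an edge to $a$, and node $f$ has an edge to $b$. Let $N\ge4K$ be an integer.

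The directed network $G_1$ has additional nodes $p_1,\dots,p_N$. Its additional edges are $(p_i,c)$ for all $i$, $(p_i,p_{i-1})$ for $i\ge2$, and $(p_{4j},y)$ for $1\le j\le K$ and $y\in S_j$. It is acyclic and has $n=2\nu+5+N$ nodes.

In the undirected network $G_2$, the core edges are undirected. Put $S_0=Y$. For each $j=0,\dots,K$, add a path $p_{j,1},\dots,p_{j,N}$. Join all of its nodes to $c$, and join $p_{j,1}$ to every node of $S_j$. This graph has $n=2\nu+5+(K+1)N$ nodes. Its diameter is at most three, since $c$ is adjacent to every node outside $Y\cup\{c\}$ and $p_{0,1}$ is adjacent to every node in $Y$.

In either network, let $P$ denote the set of path nodes.

\begin{lemma}\label{lem:bounds}
Both networks have $\zeta=2$ and $\delta=\delta_c=5$.
\end{lemma}
\begin{proof}
Each leader has at least two followers as in-neighbors. So no forcing occurs, $\zeta=2$, and $\delta_c=\delta$. The DL vectors of the followers are $(1,1)$, $(1,\lambda)$, $(\lambda,1)$ and $(2,2)$, where $\lambda=\infty$ in $G_1$ and $\lambda=3$ in $G_2$. The nodes $a,b,t,f$, followed by a path node, give a PMI sequence of length five. The terms of a PMI sequence are distinct. They cannot include all four follower vectors, because none of the four is the unique minimizer of a coordinate among them. Hence $\delta=5$.
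\end{proof}

\subsection{Satisfiable Formulas}

\begin{lemma}\label{lem:yes}
If $\Phi$ is satisfiable, then $\gamma=5$ for $G_1$, and $\gamma=\gs=5$ for $G_2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:bounds} and Theorem~\ref{thm:known}, we need only the upper bounds. By Lemma~\ref{lem:red}, it suffices to place $g_a$ and $g_b$ in an $M$-invariant subspace of dimension at most three.

Take $q$ from the first part of Lemma~\ref{lem:sat}, extended by zero to $F$. For $y\in Y$, set
\[
w_{ya}=1+q_y,\qquad w_{yb}=1-q_y .
\]
These numbers are positive except on the non-edges $(t,b)$ and $(f,a)$, where they vanish. Give weight $1$ to all edges within $P$.

For $1\le j\le K$, since $q$ splits $S_j$, there are numbers $\theta_{jy}$, positive for $y\in S_j$ and zero otherwise, such that
\begin{equation}\label{eq:balance}
\textstyle\sum_y\theta_{jy}q_y=0 .
\end{equation}
Put $\rho=1/(4|Y|)$, and scale these numbers so that $\sum_{j\ge1}\theta_{jy}<\rho$ for each $y$.

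\emph{The network $G_1$.} Set $w_{ca}=w_{cb}=1$, and give $(p_{4j},y)$ the weight $\theta_{jy}$. Choose the weights from $P$ to $c$ so that each path node has total weight $1$ to $Y\cup\{c\}$. They are positive because $\sum_y\theta_{jy}<\frac14$. Let $\chi$ be the indicator vector of $Y\cup\{c\}$. Then $g_a=\chi+q$ and $g_b=\chi-q$. Using \eqref{eq:rowsum} and \eqref{eq:balance}, we get
\[
M\one=2\chi,\qquad M\chi=3\chi-\one,\qquad Mq=2q .
\]
So the span of $\one,\chi,q$ is the required subspace.

\emph{The network $G_2$.} Symmetric weights make the paths act back on the core. We use $S_0$ to make this load equal on all of $Y$. Put
\[
\textstyle\theta_{0y}=\rho-\sum_{j\ge1}\theta_{jy}>0 .
\]
Since $\sum_yq_y=0$, equation \eqref{eq:balance} also holds for $j=0$. The numbers $\Theta_j=\sum_y\theta_{jy}$ satisfy $\sum_{j\ge0}\Theta_j=\frac14$. Let $\kappa=1/(|P|-\rho)$, and assign the symmetric weights
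\begin{align*}
w_{ca}=w_{cb}&=\tfrac12, & w_{p_{j,1}y}&=\kappa\theta_{jy},\\
w_{p_{j,1}c}&=\kappa(1-2\Theta_j), & w_{p_{j,i}c}&=\kappa\quad(i\ge2).
\end{align*}
They are positive on all edges. Every $y\in Y$ has $\Delta_y=2+\kappa\rho$, while
\[
\Delta_c=1+\kappa\big(|P|-\tfrac12\big)=2+\kappa\rho-\tfrac{\kappa}{2}.
\]
Let $\beta=g_a+g_b$. This vector equals $2$ on $Y$, $1$ at $c$, and $0$ on $P$. There are no edges within $Y\cup\{c\}$. Hence $M\beta$ equals $2\Delta_y$ at $y\in Y$ and $\Delta_c$ at $c$, and it equals $-\kappa$ on all of $P$. Together with \eqref{eq:rowsum} and \eqref{eq:balance}, this gives
\begin{gather*}
M\one=\beta,\qquad Mq=(2+\kappa\rho)q,\\
M\beta=\big(2+\kappa\rho+\tfrac{\kappa}{2}\big)\beta-\kappa\one .
\end{gather*}
Since $g_a-g_b=2q$, the span of $\one,\beta,q$ is the required subspace.
\end{proof}

\subsection{Unsatisfiable Formulas}

We now allow arbitrary positive weights, symmetric or not. For a nonzero rational function $z(s)$, let $\ord z$ be the degree of its denominator minus that of its numerator. Thus $z$ behaves like a nonzero multiple of $s^{-\ord z}$ as $s\to\infty$. Let $H_v(s)$ be the row indexed by $v$ of the transfer matrix
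\[
H(s)=(sI+M)^{-1}[\,g_a\;\;g_b\,],
\]
and define
\[
z_v(s)=\det\begin{bmatrix}H_v(s)\\H_c(s)\end{bmatrix}\qquad(v\in F).
\]
The next lemma is a case of the classical relation between minors and the McMillan degree \cite{Kai}.

\begin{lemma}\label{lem:minor}
If $z_v\ne0$, then $\rank\Gamma\ge2+\ord z_v$.
\end{lemma}
\begin{proof}
Let the $k$ columns of $W$ form a basis of $\K$. Write $MW=WM'$ and $[\,g_a\;g_b\,]=WB'$, so that $H=W(sI+M')^{-1}B'$. Let $W'$ consist of the rows $v$ and $c$ of $W$. By the Schur complement formula,
\[
\det\begin{bmatrix}sI+M'&B'\\-W'&0\end{bmatrix}=\det(sI+M')\,z_v(s).
\]
The left side is a polynomial, and it is nonzero. As $\det(sI+M')$ has degree $k$, we get $\ord z_v\le k$. Now apply Lemma~\ref{lem:red}.
\end{proof}

\begin{lemma}\label{lem:no}
If $\Phi$ is unsatisfiable, then $\gamma\ge n-2\nu-4K$ for $G_1$, and $\gamma\ge N+4$ for $G_2$.
\end{lemma}
\begin{proof}
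Fix any positive weights. Path nodes have no edges to the leaders, and the determinant is linear in its first row. Hence
\begin{equation}\label{eq:z}
(s+\Delta_p)z_p=\sum_{v\in F}w_{pv}z_v\quad(p\in P),\qquad z_c=0 .
\end{equation}
As $s\to\infty$, we have $H_v=(w_{va},w_{vb})s^{-1}+O(s^{-2})$. So for $y\in Y$,
\[
z_y=q_ys^{-2}+O(s^{-3}),\qquad q_y=w_{ya}w_{cb}-w_{yb}w_{ca}.
\]
Since $w_{tb}=w_{fa}=0$, we have $q_t>0>q_f$. For $1\le j\le K$, let $p$ be the path node attached to $S_j$, and put
\[
\textstyle\psi_j=\sum_{y\in S_j}w_{py}z_y .
\]
By Lemma~\ref{lem:sat}, at least one $\psi_j$ is nonzero with $\ord\psi_j=2$.

\emph{The network $G_2$.} Take such a $j$, and let $M_j$ be the tridiagonal principal submatrix of $M$ indexed by the $j$th path. By \eqref{eq:z}, the vector $(z_{p_{j,i}})_{i=1}^N$ equals $\psi_j(sI+M_j)^{-1}e_1$. Its last entry is
\[
z_{p_{j,N}}=\psi_j\,\frac{\prod_{i=2}^Nw_{p_{j,i}p_{j,i-1}}}{\det(sI+M_j)} .
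\]
This is nonzero and has order $N+2$. Lemma~\ref{lem:minor} gives $\rank\Gamma\ge N+4$.

\emph{The network $G_1$.} Here all tests feed the same path, so we must exclude cancellation between them. The nodes in $Y\cup\{c\}$ have edges only to the leaders, and therefore
\[
z_y=\frac{q_y}{(s+\Delta_y)(s+\Delta_c)}\qquad(y\in Y).
\]
Since $|S_j|\le4$, each $\psi_j$ has a denominator of degree at most five. So either $\psi_j=0$ or $2\le\ord\psi_j\le5$. Solving \eqref{eq:z} along the path gives
\[
z_{p_N}=\sum_{j=1}^K\psi_j\,\frac{\prod_{i=4j+1}^Nw_{p_ip_{i-1}}}{\prod_{i=4j}^N(s+\Delta_{p_i})} .
\]
If the $j$th term is nonzero, its order lies between $N-4j+3$ and $N-4j+6$. These ranges are disjoint for different $j$, and at least one term is nonzero. Hence $z_{p_N}\ne0$ and $\ord z_{p_N}\ge N-4K+3$. Lemma~\ref{lem:minor} gives
\[
\rank\Gamma\ge N-4K+5=n-2\nu-4K,
\]
as claimed.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:hard}:}
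Put $T=2\nu+4K+5$ and $N=T^{\lceil1/\epsilon\rceil}$. Both networks can be built in polynomial time, and both have $n^\epsilon\ge N^\epsilon\ge T$. Lemma~\ref{lem:bounds} gives the values of $\zeta$, $\delta$ and $\delta_c$, and Lemma~\ref{lem:yes} covers satisfiable formulas. If $\Phi$ is unsatisfiable, Lemma~\ref{lem:no} gives $\gamma\ge n-T\ge n-n^\epsilon$ for $G_1$. For $G_2$ we have $n\le TN$, so the same lemma gives $\gamma\ge N\ge n/T\ge n^{1-\epsilon}$. \hfill$\blacksquare$

\subsection{Consequences for Lower Bounds}

A \emph{certificate scheme} is a polynomial-time verifier that receives a network, an integer $k$ and a string of polynomial length, and accepts only if $\gamma\ge k$. PMI sequences and sequences of forcing steps are examples. The definition covers every lower bound that maximizes over efficiently checkable combinatorial objects, even if the maximum is hard to find.

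\begin{corollary}\label{cor:cert}
Assume $\mathrm{NP}\ne\mathrm{coNP}$, and fix $\epsilon\in(0,1)$. Every certificate scheme fails to certify $\gamma\ge6$ on infinitely many directed two-leader networks with $\gamma\ge n-n^\epsilon$. It also fails on infinitely many undirected two-leader networks with $\gamma\ge n^{1-\epsilon}$. For lower bounds computable in polynomial time, the assumption $\mathrm{P}\ne\mathrm{NP}$ suffices.
\end{corollary}
\begin{proof}
Suppose that there are only finitely many failures in one of the two classes. Then a sufficiently large formula is unsatisfiable exactly when its network in that class has a certificate for $\gamma\ge6$. This places unsatisfiability in NP. If the bound is computable in polynomial time, it places unsatisfiability in P.
\end{proof}

\section{Examples}\label{sec:ex}

\emph{One leader.} Consider the undirected path $v_1,\ell,v_2,v_3$ with consecutive weights $1,3,2$. Then
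\[
M=\begin{bmatrix}1&0&0\\0&5&-2\\0&-2&2\end{bmatrix},\qquad g_\ell=\begin{bmatrix}1\\3\\0\end{bmatrix},
\]
and $M^2g_\ell=7Mg_\ell-6g_\ell$. The rank is $3=\ecc(\ell)+1$. No choice of positive weights gives this network a nontrivial equitable partition with the leader in its own cell. So the weights in Theorem~\ref{thm:one} cannot in general be obtained from such partitions.

\emph{Two leaders.} Take the undirected core with $Y=\{t,f\}$. Add one path $p_1,\dots,p_N$, join all of its nodes to $c$, and join $p_1$ to $f$. Then $n=N+5$. The proof of Lemma~\ref{lem:bounds} gives $\zeta=2$ and $\delta=\delta_c=5$. Since $\ord z_f=2$, the argument for $G_2$ in Lemma~\ref{lem:no} gives $\gamma\ge N+4$. By Theorem~\ref{thm:zf}, $\gamma=n-1$. Thus the known bounds can miss almost the whole dimension on undirected graphs, with no complexity assumption needed.

\emph{Three leaders.} Take alternate nodes of the undirected $6$-cycle as leaders. Up to sign, the determinant of $[\,g_{\ell_1}\;g_{\ell_2}\;g_{\ell_3}\,]$ is a sum of two products of weights, so it never vanishes. Hence $\gamma=6$ while $\zeta=3$, and the condition $m\le2$ in Theorem~\ref{thm:zf} is sharp.

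\section{Conclusion}\label{sec:conc}

We compared the known lower bounds on the dimension of the SSCS with the dimension itself, for Laplacian dynamics with arbitrary positive weights. Distances give the exact value for one leader on every graph, and with high probability for a fixed number of leaders on dense random graphs. With two leaders, zero forcing decides complete controllability. Approximating the dimension is NP-hard, however, and unless $\mathrm{NP}=\mathrm{coNP}$ no efficiently checkable certificates come close to it in the worst case.

Several questions remain. We do not know whether the distance-based bound is exact on sparse random graphs with several leaders, such as those simulated in \cite{YSAK}. Our hard instances have nodes of high degree, so the complexity on graphs of bounded degree is open. It would also be useful to know how the least rank depends on the ratio between the largest and the smallest weight.

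\end{document}
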